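# A short convergence proof for the Riemannian Newton method in symmetric tensor approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khouja, Khalil and Mourrain state that their Riemannian Newton trust-region method converges to a local minimum whenever the ball centered at the input tensor and passing through the initial approximation contains no defective tensor. This is false as stated: on a binary cubic, the method reaches a saddle point in one step.

We prove a corrected version by a short argument that uses no trust-region convergence theorem. The step is changed only where the Hessian is not positive definite. Outside the three formats in which generic identifiability fails, the iterates then converge quadratically to a strict local minimum, for almost every input and every initial point satisfying the regularity hypothesis. We also give a brief proof of their retraction theorem for the Veronese manifold, with no change of hypotheses.

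*Keywords:* symmetric tensor, low rank approximation, Riemannian Newton method, trust region, retraction.

*MSC:* 15A69, 65K10.

## 1. Introduction

A symmetric tensor of order $d$ on $\mathbb C^n$ can be viewed as an element of $\mathbb C[\mathbf x]_d$, the space of forms of degree $d$ in $n$ variables. Let $\Sigma_r$ be the set of sums of at most $r$ $d$-th powers of linear forms, and let $\overline\Sigma_r$ be its Zariski closure. Given $\mathbf p\in\mathbb C[\mathbf x]_d$, the symmetric tensor approximation problem is
$$\text{(STA)}\qquad \min_{\mathbf q\in\Sigma_r}\tfrac12\|\mathbf p-\mathbf q\|_d^2 .$$

Khouja, Khalil and Mourrain [1] treat it by a Riemannian Newton method with dogleg steps, called RNE-N-TR. Let $\mathbf p_0$ be the initial approximation, $B_0$ the closed ball of center $\mathbf p$ and radius $\|\mathbf p-\mathbf p_0\|_d$, and $\Sigma_r^{\rm reg}$ the set of non-defective tensors. Their convergence result [1, Proposition 4.17] asserts that RNE-N-TR converges to a local minimum if
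$$B_0\cap\overline\Sigma_r\subset\Sigma_r^{\rm reg}.\tag{1}$$
The proof takes the preimage of $B_0$ in the parameter space to be compact and then invokes [2, Corollary 7.4.6]. Compactness needs an argument, since a local diffeomorphism need not be proper. Moreover, the cited corollary only leads to the gradients tending to zero.

Convergence to a local minimum is classically obtained by using directions of negative curvature [3, 4]. On manifolds, Sun, Qu and Wright [5] and Goyens and Royer [6] do this for strict saddle functions. The analysis in [6], which is the closest to ours, divides the manifold into three regions, bounds the trust-region radius from below, and studies a local Newton phase.

The radius rule of [1], adapted from [7], ties the radius to the length of the last step, so no positive lower bound is available. Rieussec and Bastin [8] study such rules in Euclidean space. They bound the radius from below in terms of a criticality measure, and show that it tends to zero in the local regime. Both [6] and [8] also give complexity bounds, which we do not pursue.

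### 1.1. Contributions

The statement in [1] cannot be proved as it stands, because Example 5.1 refutes it. We prove it with the following corrections (Proposition 4.4).

* Where the Hessian is not positive definite, the dogleg step is replaced by a true minimizer of the trust-region subproblem. Without a change of step, the statement fails for an open set of inputs (Example 5.1).
* A null set of inputs is excluded from the conclusion that the limit is a local minimum. This exclusion is needed (Example 5.2). For every input we obtain a second-order critical cluster point.
* Three formats $(d,n,r)$ are excluded. In one of them we show that (1) does not imply compactness (Appendix A).

We also include in the definition of $\Sigma_r^{\rm reg}$ the local diffeomorphism property that [1] attributes to this set (Definition 3.1).

The simplification comes from proving *first* that the radius tends to zero. A short step that reaches the boundary of the trust region doubles the radius, so infinitely many steps must be interior. Such a step has a small gradient and a positive semidefinite Hessian, and this locates the limit. No lower bound on the radius and no first-order convergence theory are needed. The local analysis of Newton's method enters only for the rate.

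Besides calculus, the proof uses Sard's theorem and generic identifiability [9]. The latter serves only to justify the compactness asserted in [1].

We also shorten the proof of the retraction theorem [1, Proposition 4.15], which holds in full.

### 1.2. Outline

Section 2 fixes notation. Section 3 establishes compactness and generic nondegeneracy. Section 4 treats the retractions and proves convergence. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Notation and preliminaries

We assume that $d\ge3$ and that the rank is subgeneric, that is, $nr<\binom{n+d-1}{d}$. Write $\mathbf p=\sum_{|\alpha|=d}\binom d\alpha p_\alpha\mathbf x^\alpha$. The apolar product
$$\langle\mathbf p,\mathbf q\rangle_d=\sum_{|\alpha|=d}\tbinom d\alpha\bar p_\alpha q_\alpha$$
defines the norm $\|\cdot\|_d$ and satisfies $\langle(v^t\mathbf x)^d,\mathbf q\rangle_d=\mathbf q(\bar v)$. Its real part makes $\mathbb C[\mathbf x]_d$ a Euclidean space.

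Let $\mathcal N_r=(\mathbb R_{>0})^r\times(\mathbb S^{2n-1})^r\subset\mathbb R^r\times(\mathbb C^n)^r$, with the induced metric. For $y=(w,v_1,\dots,v_r)\in\mathcal N_r$, put
$$\varphi(y)=\sum_{i=1}^r w_i(v_i^t\mathbf x)^d,\qquad f(y)=\tfrac12\|\varphi(y)-\mathbf p\|_d^2 .$$
The vectors $w_i^{1/d}v_i$ identify $\mathcal N_r$ with $(\mathbb C^n\setminus\{0\})^r$, and $\varphi$ with a polynomial map.

We denote by $G(y)$ and $H(y)$ the Riemannian gradient and Hessian of $f$, and by $\lambda(y)$ the least eigenvalue of $H(y)$.

## 3. Decompositions of non-defective tensors

**Definition 3.1.** A point $y\in\mathcal N_r$ is *regular* if $D\varphi(y)$ is injective. A tensor $\mathbf t$ is *non-defective*, written $\mathbf t\in\Sigma_r^{\rm reg}$, if $\mathbf t=\varphi(y)$ for a regular $y$ such that $\varphi$ maps every neighborhood of $y$ onto a neighborhood of $\mathbf t$ in $\overline\Sigma_r$.

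In [1], $\Sigma_r^{\rm reg}$ is introduced through the rank condition alone, and is then treated as an open subset of $\overline\Sigma_r$ parametrized by a local diffeomorphism. Our last condition makes this explicit. By the inverse function theorem, it is automatic when $\mathbf t$ is a smooth point of $\overline\Sigma_r$.

Let $\Gamma$ be the finite group that permutes the $r$ terms and multiplies the $v_i$ by $d$-th roots of unity. It preserves $\varphi$. Chiantini, Ottaviani and Vannieuwenhoven [9, Theorem 1.1] proved that if
$$(d,n,r)\notin\{(6,3,9),\,(4,4,8),\,(3,6,9)\},\tag{2}$$
then each fiber of $\varphi$ over a nonempty Zariski open subset of $\overline\Sigma_r$ is a single $\Gamma$-orbit. Here $n$ is the number of variables. In particular, the set $O=\{y:\varphi^{-1}(\varphi(y))=\Gamma y\}$ is dense in $\mathcal N_r$.

**Lemma 3.2.** *Under (1) and (2), the set $\varphi^{-1}(B_0)$ is compact and consists of regular points.*

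*Proof.* Let $\mathbf t\in B_0\cap\overline\Sigma_r$ and take $y$ as in Definition 3.1. Choose a compact $\Gamma$-invariant neighborhood $U$ of $y$ consisting of regular points. Choose an open neighborhood $\Omega$ of $\mathbf t$ in $\overline\Sigma_r$ with $\Omega\subset\varphi(U)$.

A point of $O\cap\varphi^{-1}(\Omega)$ has the same image as a point of $U$, so it lies in $U$. Such points are dense in $\varphi^{-1}(\Omega)$, hence $\varphi^{-1}(\Omega)\subset U$. Finitely many sets $\Omega$ cover $B_0\cap\overline\Sigma_r$. The closed set $\varphi^{-1}(B_0)$ therefore lies in a finite union of sets $U$. ∎

The next lemma is the classical argument for distance functions [10, §6]. Related genericity results for tensors appear in [11, 12].

**Lemma 3.3.** *There is a Lebesgue null set $E\subset\mathbb C[\mathbf x]_d$, depending only on $(d,n,r)$, such that for $\mathbf p\notin E$ the Hessian of $f$ is invertible at every regular critical point.*

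*Proof.* Cover the regular points by countably many charts. In one chart, the coordinate gradient of $f$ is $g(y,\mathbf p)=D\varphi(y)^t(\varphi(y)-\mathbf p)$. The map $\partial_{\mathbf p}g=-D\varphi(y)^t$ is surjective, so $\{g=0\}$ is a manifold of the same real dimension as $\mathbb C[\mathbf x]_d$.

On this manifold, the differential of $(y,\mathbf p)\mapsto\mathbf p$ has kernel $\ker\partial_yg\times\{0\}$, and $\partial_yg$ represents the Hessian. A degenerate critical point thus makes $\mathbf p$ a critical value of this projection. By Sard's theorem, these values form a null set. ∎

## 4. Riemannian Newton optimization for STA

### 4.1. The quadratic model on $\mathcal N_r$

For a tangent vector $\eta=(\nu,\xi_1,\dots,\xi_r)$ at $y$, the retraction and the model of [1] are
$$R_y(\eta)=\Big(w+\nu,\frac{v_1+\xi_1}{\|v_1+\xi_1\|},\dots,\frac{v_r+\xi_r}{\|v_r+\xi_r\|}\Big),\qquad m_y(\eta)=f(y)+G^t\eta+\tfrac12\eta^tH\eta .$$
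Since $\xi_i$ is orthogonal to $v_i$ in $\mathbb R^{2n}$, we have $\|R_y(\eta)-y\|\le\|\eta\|$ and
$$\frac{v_i+\xi_i}{\|v_i+\xi_i\|}=v_i+\xi_i-\tfrac12\|\xi_i\|^2v_i+O(\|\xi_i\|^3).$$
Thus $R_y$ agrees with the exponential map to second order. For small $\eta$, uniformly for $y$ in a compact subset of $\mathcal N_r$, the point $R_y(\eta)$ lies in $\mathcal N_r$ and
$$f(R_y(\eta))=m_y(\eta)+O(\|\eta\|^3).\tag{3}$$

The expansion also shows that the curvature term $S$ in [1, Proposition 4.4] should carry a minus sign. We do not use that formula.

### 4.2. The retraction on the Veronese manifold

This subsection is independent of the convergence proof. Let $\mathcal V=\{(v^t\mathbf x)^d:v\ne0\}$ be the Veronese manifold. Let $A(\mathbf q)=(q_{\alpha+\beta})_{|\alpha|=1,\,|\beta|=d-1}$ be the Hankel matrix of $\mathbf q$. With this convention, which is the one used in the proofs of [1], $A((v^t\mathbf x)^d)$ has column space $\mathbb Cv$. For a leading unit left singular vector $u$ of $A(\mathbf q)$, set
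$$\pi(\mathbf q)=\langle(u^t\mathbf x)^d,\mathbf q\rangle_d\,(u^t\mathbf x)^d .$$

**Proposition 4.1** ([1, Proposition 4.15]). *For $\mathbf t\in\mathcal V$, the map $\mathbf q\mapsto\pi(\mathbf t+\mathbf q)$ on $T_{\mathbf t}\mathcal V$ is a retraction. That is, near $0$ it is a well-defined smooth map into $\mathcal V$, it sends $0$ to $\mathbf t$, and its differential at $0$ is the identity.*

*Proof.* With $P=uu^*$ we have $\pi(\mathbf q)(\mathbf x)=\mathbf q(\bar u)(u^t\mathbf x)^d=\mathbf q(P^t\mathbf x)$. For $\mathbf q$ near $\mathbf t$, the largest eigenvalue of $A(\mathbf q)A(\mathbf q)^*$ is simple, because $A(\mathbf t)$ has rank one. Its spectral projector $P$ is a contour integral of the resolvent, so $P$ and $\pi$ are well-defined and smooth there.

If $\mathbf q=(v^t\mathbf x)^d$, then $Pv=v$, so $\pi$ fixes $\mathcal V$ pointwise. In particular $\pi$ is nonzero near $\mathbf t$, and hence takes values in $\mathcal V$. Differentiating $\pi|_{\mathcal V}=\mathrm{id}$ at $\mathbf t$ gives the last claim. ∎

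Obtaining retractions from projection-like maps is a standard idea; see [13], and [14] for the truncated higher order SVD.

### 4.3. The trust-region scheme and its convergence

At a point $y$ with radius $\Delta>0$, let
$$\eta_N=-H^{-1}G,\qquad \eta_c=-\frac{G^tG}{G^tHG}\,G .$$
The *dogleg step* is $\eta_N$ if $\|\eta_N\|\le\Delta$. Otherwise it is $-\Delta G/\|G\|$ if $\|\eta_c\|\ge\Delta$, and the point of norm $\Delta$ on the segment $[\eta_c,\eta_N]$ if $\|\eta_c\|<\Delta$. RNE-N-TR always takes this step, using a pseudoinverse when needed.

**Algorithm 1.** Start from $y_0\in\mathcal N_r$, with $\mathbf p_0=\varphi(y_0)$, and from $0<\Delta_0\le\Delta_{\max}$. A subscript $k$ denotes evaluation at $y_k$.

1. If $G_k=0$ and $\lambda_k\ge0$, stop, and regard the sequence as constant from then on.
2. If $\lambda_k>0$, let $\eta_k$ be the dogleg step. Otherwise let $\eta_k$ minimize $m_k$ on the ball $\|\eta\|\le\Delta_k$.
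3. Put $\mu_k=m_k(0)-m_k(\eta_k)$ and $\rho_k=\big(f(y_k)-f(R_{y_k}(\eta_k))\big)/\mu_k$. If a weight of the trial point is not positive, put $\rho_k=-\infty$.
4. If $\rho_k>0.2$, accept the step and set $y_{k+1}=R_{y_k}(\eta_k)$. Otherwise set $y_{k+1}=y_k$.
5. If $\rho_k>0.6$, set $\Delta_{k+1}=\min\{2\|\eta_k\|,\Delta_{\max}\}$. Otherwise set $\Delta_{k+1}=\gamma(\rho_k)\Delta_k$, where $\gamma(\rho)=\frac13+\frac23\big(1+e^{-14(\rho-1/3)}\big)^{-1}$.

This is RNE-N-TR without its numerical stopping tolerances, except for the second case of item 2. The convention on weights settles a case left unspecified in [1]. Note that $\gamma$ is increasing, with values in $[\frac13,1)$.

The following estimates are of a standard kind; compare [4] and [6, Lemmas 3.1–3.3]. We omit the index $k$.

**Lemma 4.2.** *Every step of Algorithm 1 satisfies:*

* (i) $\mu\ge\frac12|\lambda|\,\|\eta\|^2$;
* (ii) *if $G\ne0$, then $\mu\ge t\|G\|-\frac12t^2\|H\|$ for $0\le t\le\Delta$;*
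* (iii) *if $\|\eta\|<\Delta$, then $H\eta=-G$ and $\lambda\ge0$.*

*Proof.* Suppose $\lambda\le0$, so that $\eta$ minimizes $m$ on the ball. For (i), compare $\eta$ with $\Delta u$, where $u$ is a unit eigenvector for $\lambda$ with $G^tu\le0$. For (ii), compare it with $-tG/\|G\|$. Item (iii) is the optimality condition at an interior minimizer.

Suppose $\lambda>0$. Then (iii) holds by the definition of the step. The convex function $\zeta\mapsto\zeta^t(G+H\zeta)$ vanishes at $0$, $\eta_c$ and $\eta_N$, and $\eta$ lies in their convex hull. Hence
$$\mu=\tfrac12\eta^tH\eta-\eta^t(G+H\eta)\ge\tfrac12\lambda\|\eta\|^2,$$
which is (i). If $\eta\in[\eta_c,\eta_N]$, convexity gives $m(\eta)\le m(\eta_c)=\min_{\mathbb RG}m$. In the remaining case, $\eta$ minimizes $m$ on $\{-tG/\|G\|:0\le t\le\Delta\}$. Either way (ii) follows. ∎

In particular $\mu_k>0$ and $\eta_k\neq0$ until the algorithm stops. So the iteration is well-defined, the radii are positive, and $f(y_k)$ is nonincreasing.

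**Proposition 4.3.** *Suppose that the iterates lie in a compact set $K\subset\mathcal N_r$ containing no point with $G=0$ and $\lambda=0$. Then they converge quadratically to a local minimum of $f$ with positive definite Hessian.*

*Proof.* If the algorithm stops, it does so at a point with $G=0$ and $\lambda>0$. Assume that it does not stop.

*Short steps succeed.* By compactness there are $\varepsilon,M>0$ such that $\max\{\|G\|,|\lambda|\}\ge\varepsilon$ and $\|H\|\le M$ on $K$. If $|\lambda_k|\ge\varepsilon$, then (i) gives $\mu_k\ge\frac\varepsilon2\|\eta_k\|^2$. If $\|G_k\|\ge\varepsilon$, then (ii) gives $\mu_k\ge\frac\varepsilon2\min\{\Delta_k,\varepsilon/M\}$. Since $\|\eta_k\|\le\Delta_k\le\Delta_{\max}$, there is $c>0$ such that
$$\mu_k\ge c\|\eta_k\|^2\quad\text{for all }k.\tag{4}$$
By (3) and (4), $\rho_k=1+O(\|\eta_k\|)$ for short steps. Fix $\delta\in(0,\Delta_{\max}]$ such that $\|\eta_k\|\le\delta$ implies $\rho_k>0.6$.

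*The radius tends to zero.* A rejection multiplies the radius by at most $\gamma(0.2)<1$, and no rejection occurs when $\Delta_k\le\delta$. So infinitely many steps are accepted. Each lowers $f\ge0$ by at least $0.2\,c\|\eta_k\|^2$, so their lengths tend to zero.

A sufficiently late accepted step therefore has $\|\eta_k\|\le\delta/2$. It gives $\Delta_{k+1}=2\|\eta_k\|\le\delta$, so the next step is accepted too. By induction, all late steps are accepted and satisfy
$$\Delta_{k+1}=2\|\eta_k\|\longrightarrow0.\tag{5}$$

*The limit.* By (5), a late step with $\|\eta_k\|=\Delta_k$ doubles the radius. As the radius tends to zero, we have $\|\eta_k\|<\Delta_k$ for infinitely many $k$. For these indices, (iii) gives $\lambda_k\ge0$ and $\|G_k\|\le M\|\eta_k\|\to0$. A cluster point $y_*$ of these iterates has $G=0$ and $\lambda\ge0$, hence $\lambda>0$. Thus $y_*$ is a strict local minimum, and $f(y_k)$ decreases to $f(y_*)$.

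We conclude with the usual capture argument. For small $a>0$, the minimum of $f$ on the compact shell $\{y\in\mathcal N_r:a\le\|y-y_*\|\le2a\}$ exceeds $f(y_*)$. Late iterates therefore avoid the shell, and they cannot jump over it because $\|y_{k+1}-y_k\|\le\|\eta_k\|\to0$. They visit the ball $\|y-y_*\|<a$ infinitely often, so they eventually stay in it. Hence $y_k\to y_*$.

*The rate.* Let $k$ be large with $H_k\eta_k=-G_k$; there are infinitely many such $k$. Expanding the gradient of $f\circ R_{y_k}$ at $0$ gives
$$DR_{y_k}(\eta_k)^tG_{k+1}=G_k+H_k\eta_k+O(\|\eta_k\|^2)=O(\|\eta_k\|^2).$$
The singular values of $DR_{y_k}(\eta_k)$ tend to $1$, so $\|G_{k+1}\|=O(\|\eta_k\|^2)$. Since $\lambda_{k+1}\to\lambda(y_*)>0$, the next Newton step is shorter than $2\|\eta_k\|=\Delta_{k+1}$, and it is the step taken. By induction all late steps are Newton steps, and $\|G_{k+1}\|=O(\|G_k\|^2)$. Finally, $\|G(y)\|$ is comparable to $\|y-y_*\|$ near $y_*$, because $H(y_*)$ is invertible. ∎

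We can now state the corrected form of [1, Proposition 4.17].

**Proposition 4.4 (main result).** *Assume (2), and let $\mathbf p$ and $y_0$ satisfy $B_0\cap\overline\Sigma_r\subset\Sigma_r^{\rm reg}$.*

* (a) *If $\mathbf p$ is outside the null set $E$, then Algorithm 1 converges quadratically to a strict local minimum $y_*\in\mathcal N_r$ of $f$, and $\varphi(y_*)$ is non-defective.*
* (b) *For arbitrary $\mathbf p$, either the same conclusion holds, or the iterates have a cluster point at which the gradient vanishes and the Hessian is positive semidefinite and singular.*

*Proof.* Since $f(y_k)\le f(y_0)$, the closure $K$ of the set of iterates lies in $\varphi^{-1}(B_0)$. By Lemma 3.2, $K$ is compact and consists of regular points.

If no point of $K$ has $G=0$ and $\lambda=0$, then Proposition 4.3 applies, and $\varphi(y_*)\in B_0\cap\overline\Sigma_r$ is non-defective. By Lemma 3.3, this is the case when $\mathbf p\notin E$. If $K$ does contain such a point, it is a cluster point, since the sequence becomes constant if it ever reaches it. ∎

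**Remark 4.5.** If the Hessian is positive definite at every iterate, Algorithm 1 coincides with RNE-N-TR, so Proposition 4.4 applies to the unmodified method. Also, Definition 3.1 and condition (2) are needed for convergence only through Lemma 3.2. The convergence statements hold in every format for any run that stays in a compact set of regular points.

## 5. Counterexamples

Take $(d,n,r)=(3,2,1)$ and, for real $c$,
$$\mathbf p=x_1^3+3c\,x_1x_2^2+x_2^3,\qquad f(w,v)=\tfrac12\|\mathbf p\|_3^2+\tfrac12w^2-w\operatorname{Re}\mathbf p(\bar v).$$
Here $\Sigma_1^{\rm reg}=\overline\Sigma_1\setminus\{0\}$, so (1) says exactly that $f(y_0)<\frac12\|\mathbf p\|_3^2$. This holds for $y_0=(w,e_1)$ with $0<w<2$.

In the coordinates $v=\big(\sqrt{1-\theta^2-a^2-b^2}+\mathrm i\theta,\ a+\mathrm ib\big)$ we have, up to terms of order three,
$$\operatorname{Re}\mathbf p(\bar v)=1-\tfrac92\theta^2-\big(\tfrac32-3c\big)a^2-\big(\tfrac32+3c\big)b^2 .$$
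Therefore, at $(w,e_1)$,
$$G=(w-1,0,0,0),\qquad H=\operatorname{diag}\big(1,\ 9w,\ (3-6c)w,\ (3+6c)w\big).$$

**Example 5.1 (RNE-N-TR converges to a saddle point).** Let $c=1$ and $y_0=(1.1,e_1)$. The initial radius prescribed in [1] is $\min\{0.11\sqrt3,\sqrt5/2\}>0.1$, so the dogleg step is $\eta_N=(-0.1,0,0,0)$. The sign of $S$ mentioned in subsection 4.1 does not affect this step. Since $f$ is quadratic in $w$, we get $\rho_0=1$ and $y_1=(1,e_1)$.

At $y_1$ the gradient vanishes, so the method never moves again. But $H(y_1)=\operatorname{diag}(1,9,-3,9)$, and $y_1$ is not a local minimum.

The failure persists for all $\mathbf p'$ near $\mathbf p$. By the implicit function theorem, $\operatorname{Re}\mathbf p'(\bar v)$ has a critical point $v'$ on the sphere near $e_1$, with value $w'$ near $1$. From $(1.1,v')$, the method goes in one step to $(w',v')$, where the Hessian is still indefinite.

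**Example 5.2 (the null set is needed).** Let $c=\frac12$ and $y_0=(1,e_1)$. Then $G=0$ and $H=\operatorname{diag}(1,9,0,6)$. The zero step minimizes the model, and both algorithms remain at $y_0$. However, $\mathbf p(\cos s,\sin s)=1+s^3+O(s^4)$, so $y_0$ is not a local minimum of $f$.

## 6. Conclusion

Non-defectivity alone does not make RNE-N-TR converge to a local minimum. Once the subproblem is solved exactly where the Hessian is not positive definite, convergence holds for almost every input, and it follows directly from the radius rule. We leave open whether the compactness assumption of Remark 4.5 can be removed in the three exceptional formats, or when non-defectivity is understood as the rank condition alone.

## Appendix A. Failure of compactness in an exceptional format

We show that Lemma 3.2 fails for $(d,n,r)=(6,3,9)$. This is not used in the proofs above. The construction degenerates the classical pair of decompositions on a plane cubic that makes this format exceptional (see [9]).

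Identify $(v^t\mathbf x)^6$ with evaluation at $v$ on sextic forms. Let $C=\{g=0\}$ be a smooth plane cubic, and let $L$ be the class of a line section. For an effective divisor $Z$ on $C$, let $\langle Z\rangle$ be the annihilator of the sextics vanishing on $Z$. By Riemann–Roch, $\dim\langle Z\rangle=\deg Z$ if $\deg Z\le17$, and $\dim\langle Z\rangle=17$ if $Z\sim6L$.

Choose a reduced divisor $Z$ of degree $9$ with $2Z\not\sim6L$. Choose general points $P_0,\dots,P_6\in C$, and determine $P_7$ by
$$Z'=2P_0+P_1+\dots+P_7\sim6L-Z.$$
Then $Z$ and $Z'$ are disjoint, and $\langle Z\rangle\cap\langle Z'\rangle$ is a line $\mathbb C\mathbf t$. By the dimension formula in degree $17$, $\mathbf t$ lies in the span of no proper subdivisor of $Z$ or of $Z'$. In particular $\mathbf t=\varphi(y)$ for some $y\in\mathcal N_9$ supported on $Z$.

*The point $y$ is regular.* The annihilator of the image of $D\varphi(y)$ consists of the sextics singular along $Z$. Such a sextic is divisible by $g$, because $6L-2Z$ is a nontrivial class of degree zero. The residual cubic contains $Z$, and it is a multiple of $g$ because $3L-Z$ is also nontrivial. The annihilator is therefore $\mathbb Cg^2$, and the image has complex dimension $28-1=27=nr$.

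*All tensors of $\overline\Sigma_9$ near $\mathbf t$ are non-defective.* Since $C$ is the only cubic through $Z$, the $10\times10$ Hankel matrix of $\mathbf t$ in degree $(3,3)$ has rank $9$ and kernel $\mathbb Cg$. The derivative of its determinant in the direction $(v^t\mathbf x)^6$ is a nonzero constant times $g(v)^2$. So the hypersurface $\{\det=0\}$, which contains $\overline\Sigma_9$, is smooth of dimension $27$ at $\mathbf t$. Near $y$, the map $\varphi$ is a local diffeomorphism onto it. Hence (1) holds for $\mathbf p=\mathbf t$ and every $\mathbf p_0\in\Sigma_9\setminus\{\mathbf t\}$ close to $\mathbf t$.

*The set $\varphi^{-1}(B_0)$ is unbounded.* Since $\mathbf t\in\langle Z'\rangle$, there are nonzero linear forms $h,\ell_0,\dots,\ell_7$ with
$$\mathbf t=\ell_0^5h+\sum_{i=1}^7\ell_i^6=\lim_{s\to0}\Big(\frac{(\ell_0+sh)^6-\ell_0^6}{6s}+\sum_{i=1}^7\ell_i^6\Big).$$
For small $s\ne0$, these nine-term decompositions lie in $\varphi^{-1}(B_0)$, and two of their weights tend to infinity as $s\to0$.
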